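\documentclass[rmp,nofootinbib,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\bibpunct{[}{]}{,}{n}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{Proliferation of Optimal Cortical Maps in a Linear Gaussian Model\\ of Displaced Audio--Visual Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neurons in the optic tectum of the barn owl combine sight and sound in a map of space. Kardar and Zee modelled this map as a linear filter of Gaussian signals that maximizes information less a quadratic wiring cost, and asked when it pays to divide the output among several maps. We answer this question in their model, without linearizing the information. Another map is profitable exactly when a Schr\"odinger operator built from the residual uncertainty has a negative eigenvalue. The optimal number of maps is at most the number of senses if there is one sense, if space is a line, or if the correlations are isotropic. On a sheet with a prismatic shift, this count can fail by an unbounded amount. We take smooth, positively correlated signals with one principal component above threshold, a regular band edge, and an auditory share that varies with the spatial frequency transverse to the shift. When the shift $c$ and the wiring length $L$ satisfy $\ln L\ll c\ll L$, the optimal number of maps diverges, even for signals that need only one map without the shift. In this regime we find the leading loss from using only $n\ge2$ maps. It is the product of $c/L^2$, a weighted flux of the signal's Berry curvature, and a universal constant that lies between two decaying exponentials in $n$.
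\end{abstract}
\maketitle

\section{Introduction}

A nervous system may represent one scene in many parallel maps, or merge several senses into one. The retina covers the visual field with many types of cell, while the optic tectum of the barn owl brings sight and sound together on the same neurons. When a young owl wears prisms that displace its visual field, the auditory receptive fields in the tectum move to compensate~\cite{Knudsen}. A theory of efficient coding should predict the number of maps as well as their receptive fields.

In the usual approach, the receptive fields maximize the information that noisy outputs carry about the signal~\cite{Linsker,AR}. Bialek, Ruderman and Zee~\cite{BRZ} added a cost for long connections and obtained a Schr\"odinger equation for the filter. Kardar and Zee~\cite{KZ} extended this model to two displaced senses, and Atwal~\cite{Atwal} studied the dynamics of the coupled maps. The analysis of Ref.~\cite{KZ} assumes one output map and a small signal to noise ratio. It ends by asking whether, and when, several output maps would do better.

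If the cost of a connection does not depend on its length, the answer is classical. At each spatial frequency one transmits the principal components whose variance exceeds a threshold, so $m$ senses need at most $m$ maps. Such decompositions underlie theories of color and stereo coding~\cite{ALR,LA}. Their optima are highly degenerate, and locality has been used to select among them~\cite{Doi}. Further cell types have been derived from nonlinear responses, temporal structure, and limits on the number of cells~\cite{Gjorgjieva,Ocko,Jun}. We know of no earlier result that decides whether the count of $m$ maps survives a wiring cost.

We prove that it survives for a single sense, on a line, and for isotropic correlations. For two displaced senses on a sheet, however, no bound holds. Let $W_n$ be the best value of information less cost with $n$ maps. Let $c$ be the shift, and $L$ the length beyond which connections become expensive. Suppose that the two senses have smooth spectra and are positively correlated, and that one principal component exceeds threshold, on a band with a regular edge. Suppose also that its auditory share varies with the frequency transverse to the shift. Then for each $n\ge2$
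\begin{equation}\label{intro}
W_\infty-W_n\sim\gamma_n\,{\cal B}\,\frac{c}{L^2}\qquad(\ln L\ll c\ll L).
\end{equation}
Here ${\cal B}>0$ is an explicit integral over the signal spectrum. The constants $\gamma_n$ do not depend on the signal, and obey $e^{-Kn}\le\gamma_n\le Kne^{-\pi n}$. Since all of them are positive, every fixed number of maps is eventually suboptimal. This happens already for one source that is seen and heard with different resolutions, a signal for which one map is optimal without prisms.

The reason is geometric. The cheapest place for a neuron lies between its visual and auditory inputs, and depends on their relative weights. If these weights vary with spatial frequency, each frequency prefers its own displacement. One filter can supply only a displacement that is the gradient of its phase. On a line this is no restriction, but on a sheet the preferred displacement has a curl. The curl acts as a magnetic field in frequency space, and no finite number of maps attains the energy of its lowest Landau level.

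Several ingredients have precedents. Convexity in the Gram matrix of the filters is standard for Gaussian channels~\cite{Yu} and low rank optimization~\cite{BM}, and has been developed for neural codes in Ref.~\cite{Dorrell}. The appearance of a Berry connection in a quadratic localization cost is familiar from Wannier functions~\cite{MV}. That finitely many holomorphic functions cannot give an exactly flat geometry goes back to Calabi~\cite{Calabi}, and has been proved for Chern bands in Refs.~\cite{MO,Varjas}. Our lower bound on $\gamma_n$ rests on a local, quantitative form of this rigidity. Our upper bound uses the theta functions whose exponential flatness was found by Kovrizhin, Dou\c{c}ot and Moessner~\cite{KDM}.

Section~\ref{formalism} defines the model, and shows that maps may equally be regarded as cell types within one network. The criterion for adding a map is derived in Sec.~\ref{filters}, and Sec.~\ref{correlations} treats the signals for which the classical count holds. In Sec.~\ref{displaced} we reduce the problem with prisms to a magnetic one, which is analyzed for a uniform field in Sec.~\ref{uniform}. Equation~(\ref{intro}) is proved in Sec.~\ref{results}. Its consequences and limitations are taken up in Sec.~\ref{discussions}.

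\section{Analysis of Several Maps}

\subsection{General Formalism}\label{formalism}

Space has dimension $d=1$ or $2$. The input $s(y)\in\RR^m$ is a stationary Gaussian field with one component for each sense. Its spectral density $S(k)$ is a positive semidefinite $m\times m$ matrix with $S(-k)=\overline{S(k)}$. We assume throughout that $S$ is continuous and tends to zero at infinity. A system of $n$ maps has outputs
\begin{equation}
O_\nu(x)=\int d^dy\,F_\nu(y-x)\cdot s(y)+\eta_\nu(x),\qquad \nu=1,\dots,n,
\end{equation}
where the $\eta_\nu$ are independent white noises of unit strength. Each map costs $\frac12\int d^dx\,(\lambda+\mu x^2)|F_\nu(x)|^2$ per unit area, with fixed $\lambda,\mu>0$.

Let $\Psi(k)$ be the $m\times n$ matrix whose columns are the Fourier transforms of the $F_\nu$. The filters are real and of finite cost when $\Psi$ lies in the Sobolev space $H^1$ and $\Psi(-k)=\overline{\Psi(k)}$. We call such functions \emph{admissible}. The information less the cost per unit area, multiplied by $2(2\pi)^d$, is
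\begin{equation}\label{W}
W[\Psi]=\int d^dk\,\Big[\ln\det\big(1+\Psi^*S\Psi\big)-\lambda|\Psi|^2-\mu|\nabla\Psi|^2\Big].
\end{equation}
We use $\langle X,Y\rangle=\tr X^*Y$ and $|X|^2=\langle X,X\rangle$. For $n=1$ and $m=d=2$, Eq.~(\ref{W}) is the functional of Ref.~\cite{KZ} before the logarithm is expanded.

Let $W_n$ be the supremum of $W$ over admissible $\Psi$ with $n$ columns, and put $W_0=0$. The \emph{optimal number of maps} is
\begin{equation}
n_*=\min\{n: W_n=W_\infty\},\qquad W_\infty=\sup_n W_n .
\end{equation}

Neither separate areas nor shared weights are essential to this definition. A \emph{periodic network} has finitely many neurons in the unit cell of a lattice, whose period may be arbitrarily large. Neuron $i$ has any position $x_i$ and its own real filter $f_i$. It reports $\int f_i(y-x_i)\cdot s(y)\,d^dy$ plus an independent standard Gaussian noise, at a cost $\frac12\int(\lambda+\mu x^2)|f_i|^2$. The \emph{number of cell types} is the dimension of the span of the $f_i$.

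\begin{proposition}\label{networks}
In the units of Eq.~(\ref{W}), the supremum of information less cost per unit area, over periodic networks with at most $n$ cell types, is $W_n$.
\end{proposition}

\begin{proof}
For positive semidefinite $X$ and $Y$,
\begin{equation}\label{subadd}
\ln\det(1+X+Y)-\ln\det(1+X)=\ln\det\big(1+Y^{1/2}(1+X)^{-1}Y^{1/2}\big)\le\ln\det(1+Y).
\end{equation}
Let $A$ be the area of the unit cell, and let $\Psi$ have columns $A^{-1/2}\hat f_i$. The cost of the network is then the cost in Eq.~(\ref{W}). Put $X_{ij}(k)=e^{ik\cdot(x_i-x_j)}(\Psi^*S\Psi)_{ij}$. The outputs form a stationary Gaussian process on the lattice, with information rate
\[
\int_{\rm BZ}d^dq\,\ln\det\Big(1+\sum_pX(q+p)\Big),
\]
where BZ is the Brillouin zone and $p$ runs over the reciprocal lattice. By Eq.~(\ref{subadd}) this is at most $\int_{\RR^d}\ln\det(1+X)$, so the value of the network is at most $W[\Psi]$. A real orthogonal mixing of the columns preserves $W$, and can make all but $n$ of them zero. Hence $W[\Psi]\le W_n$.

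Conversely, given $n$ maps, place $n$ neurons with $f_i=A^{1/2}F_i$ anywhere in the cell of a fine square lattice. The information is at least $\int_{\rm BZ}\ln\det(1+X)$, which tends to the full integral as the spacing tends to zero.
\end{proof}

\subsection{Optimal Filters}\label{filters}

Write $\rho=\Psi\Psi^*$, and define
\begin{equation}\label{H}
G_\Psi=S^{1/2}\big(1+S^{1/2}\rho S^{1/2}\big)^{-1}S^{1/2},\qquad H_\Psi=-\mu\nabla_k^2+\lambda-G_\Psi(k).
\end{equation}
The matrix $G_\Psi$ is the spectral density of the uncertainty that remains after the outputs have been observed. It satisfies $0\le G_\Psi\le S$. The operator $H_\Psi$ acts on $L^2(\RR^d;\CC^m)$. We write $H_\Psi[\phi]$ for its quadratic form, summed over columns when $\phi$ is a matrix.

\begin{theorem}\label{criterion}
(a) Each $W_n$ is attained, and $n_*$ is finite. Every maximizer for $W_n$ satisfies $H_\Psi\Psi=0$ and $|\Psi|^2\le m/\lambda$.

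(b) Let $\Psi$ attain $W_n$. If $H_\Psi$ has a negative eigenvalue, then $W_{n+1}>W_n$. Otherwise $H_\Psi\ge0$ and $W_n=W_\infty$.

(c) All systems that attain $W_\infty$ have the same $G_\Psi$.
\end{theorem}

\begin{proof}
The information density equals $\ln\det(1+S^{1/2}\rho S^{1/2})$. It is concave in $\rho$ with gradient $G_\Psi$, and strictly concave in $S^{1/2}\rho S^{1/2}$.

(a) This density is at most $m\ln(1+\|S(k)\||\Psi|^2)$, and also at most $\|S(k)\||\Psi|^2$. Use the first bound inside a large ball and the second outside it. This gives $W[\Psi]\le C-\int(\mu|\nabla\Psi|^2+\frac\lambda2|\Psi|^2)$. The information is weakly continuous on $H^1$, by Rellich's theorem and the decay of $S$. A maximizer therefore exists.

The operator $H_\Psi$ commutes with the conjugation $\phi(k)\mapsto\overline{\phi(-k)}$. Every function in $H^1$ is $\phi_1+i\phi_2$ with $\phi_1,\phi_2$ admissible, and then $H_\Psi[\phi_1+i\phi_2]=H_\Psi[\phi_1]+H_\Psi[\phi_2]$. Stationarity under admissible variations thus gives $H_\Psi\Psi=0$.

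The essential spectra of $H_\Psi$ and of $-\mu\nabla^2+\lambda-S$ begin at $\lambda$. So the latter operator has a finite number $N_0$ of nonpositive eigenvalues. Since $G_\Psi\le S$, the kernel of $H_\Psi$ has dimension at most $N_0$. After an orthogonal mixing, a maximizer has at most $N_0$ nonzero columns, and so $n_*\le N_0$.

The equation puts $\Psi$ in $H^2$, so it is continuous and vanishes at infinity. Since $\tr G_\Psi\rho\le m$, it also gives $\frac\mu2\nabla^2|\Psi|^2\ge\lambda|\Psi|^2-m$. The maximum principle yields $|\Psi|^2\le m/\lambda$.

(b) Appending an admissible column $\delta\phi$ changes $W$ by $-\delta^2H_\Psi[\phi]+o(\delta^2)$. This proves the first assertion. For any admissible $\Psi'$, with any number of columns, concavity and $H_\Psi[\Psi]=0$ give
\begin{equation}\label{tangent}
W[\Psi']\le W[\Psi]-H_\Psi[\Psi'] .
\end{equation}
This proves the second.

(c) If $\Psi$ and $\Psi'$ both attain $W_\infty$, then Eq.~(\ref{tangent}) is an equality. Strict concavity gives $S^{1/2}\rho'S^{1/2}=S^{1/2}\rho S^{1/2}$.
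\end{proof}

\subsection{Signal Correlations}\label{correlations}

By Theorem~\ref{criterion}, the filters of every system that attains $W_\infty$ are zero modes of one operator $H\ge0$. In particular $n_*\le\dim\ker H$. For several classes of signals this gives the classical count.

\begin{theorem}\label{count}
For all $\lambda,\mu>0$ we have $n_*\le m$ in each of three cases: (a) $m=1$; (b) $d=1$; (c) $d=2$ and $S$ depends only on $|k|$. In these cases $n_*=m$ for small $\mu$, provided that all eigenvalues of $S(k_0)$ exceed $\lambda$ at some $k_0$.

(d) Let $m=2$, and let $S$ be real with off-diagonal entry ${\cal R}$. If $\det S\le\lambda{\cal R}$ everywhere, then $n_*\le1$.
\end{theorem}

\begin{proof}
(a) If the bottom of the spectrum of a scalar Schr\"odinger operator with bounded potential is an eigenvalue, then it is simple~\cite[Sec.~XIII.12]{RS}.

(b) Suppose that a zero mode $\phi$ vanishes at $k=1$. Let $\phi_\pm$ be its restrictions to the two sides of this point, extended by zero. They lie in $H^1$, and testing $H\phi=0$ against them gives $H[\phi_\pm]=0$. As $H\ge0$, both are zero modes. Each solves a linear ordinary differential equation and vanishes on an interval, so both vanish identically. Thus $\phi\mapsto\phi(1)$ embeds $\ker H$ in $\CC^m$.

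(c) Rotations preserve $W$, so $G$ is radial by Theorem~\ref{criterion}(c). The kernel is then spanned by functions $f(|k|)e^{ij\vartheta}$, where $\vartheta$ is the polar angle. Since
\[
0=H[fe^{ij\vartheta}]=H[f]+\mu j^2\int|f|^2/|k|^2
\]
and $H[f]\ge0$, only $j=0$ occurs. Now apply the argument of (b) to the circle $|k|=1$.

For the claim that $n_*=m$, omit the gradient term in Eq.~(\ref{W}). The integrand is then maximized by $\rho=(\lambda^{-1}-S^{-1})_+$, taken to be zero on $\ker S$. Near $k_0$ this maximizer is unique and has rank $m$. So $W_{m-1}$ falls short of the integrated maximum by an amount bounded below uniformly in $\mu$. Mollifying $\rho^{1/2}$ shows that $W_m$ tends to this maximum as $\mu\to0$.

(d) Let $\Psi$ attain $W_\infty$, with rows $\psi_1,\psi_2$. Replace it by the single column $(|\psi_1|,|\psi_2|)^T$, which is admissible and costs no more. Put $p=|\psi_1||\psi_2|$, so that $|\rho_{12}|\le p\le1/\lambda$ by Theorem~\ref{criterion}(a). The quantity $\det(1+S\rho)=1+\tr S\rho+\det S\det\rho$ changes by
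\[
2{\cal R}\,(p-\re\rho_{12})-(p^2-|\rho_{12}|^2)\det S\ \ge\ 2(p-|\rho_{12}|)({\cal R}-p\det S)\ \ge\ 0 .\qedhere
\]
\end{proof}

\subsection{Displaced Audio--Visual Inputs}\label{displaced}

From now on $m=d=2$. Rescaling $\Psi$ and $S$, we set $\lambda=1$ and $\mu=L^{-2}$. Prisms that shift the visual field by $c>0$ along the first axis give the spectrum~\cite{KZ}
\begin{equation}\label{S}
S(k)=\begin{pmatrix}S_{\rm V}(k)&{\cal R}(k)e^{ick_1}\\ {\cal R}(k)e^{-ick_1}&S_{\rm A}(k)\end{pmatrix}.
\end{equation}
The unshifted matrix $S_0$ is real and is held fixed, which sets the unit of length. Let $s_1\ge s_2$ be its eigenvalues. We assume:
\begin{itemize}
\item[(A1)] $S_0$ is smooth, and ${\cal R}>0$ everywhere.
\item[(A2)] $s_2<1$ everywhere, and $\nabla s_1\ne0$ wherever $s_1=1$.
\end{itemize}
By (A1) the top eigenvalue is simple, with a positive unit eigenvector. The square of its auditory component is the \emph{auditory share} $a_0(k)$. The filter power that would be optimal for $\mu=0$ is $r_0=(1-1/s_1)_+$. Our last assumption is that $a_0$ varies with $k_2$ somewhere in the transmitted band:
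\begin{itemize}
\item[(A3)] $\displaystyle{\cal B}\equiv\int d^2k\;r_0\,|\partial_2a_0|>0$.
\end{itemize}
Up to sign, $c\,\partial_2a_0$ is the Berry curvature of the top eigenvector of Eq.~(\ref{S}). We take $L\ge e$ and use the small parameters
\begin{equation}
\epsilon=\frac cL+\frac{\ln L}{c},\qquad t=\mu c^2 .
\end{equation}
Note that $t\le\epsilon^2$ and $1/c\le\epsilon$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on $S_0$, but never on $n$, $c$ or $L$.

Fix a disc $U$ about the origin, outside which $s_1\le1/2$. A \emph{unit field} is a $\CC^n$-valued $H^1$ function with $|w|=1$ almost everywhere.

\begin{lemma}\label{reduction}
For small $\epsilon$ there are a number $W^0$ and even real functions $a,r$ on $U$, all independent of $n$, with
\[
\|a-a_0\|_{C^2}+\|r-r_0\|_\infty\le Ct,\qquad 0\le r\le r_0,\qquad|\nabla r|\le C,
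\]
such that the following holds for every $n\ge1$, with $D=(\partial_1-ica,\ \partial_2)$.

(a) There is $\psi\in H^1(U;\CC^n)$ with $|\psi|\le C$ and
\begin{equation}\label{redlower}
W^0-W_n\ge\int_U\Big[(1-C\sqrt\epsilon)\,\mu|D\psi|^2+\kappa(|\psi|^2-r)^2\Big]-C\mu\sqrt c .
\end{equation}

(b) Every admissible unit field $w$ on $U$ gives
\begin{equation}\label{redupper}
W^0-W_n\le\mu\int_Ur|Dw|^2+C\mu\ln L .
\end{equation}
\end{lemma}

\begin{proof}
Put $\Pi={\rm diag}(0,1)$ and $\Phi=e^{ick_1\Pi}\Psi$. This preserves admissibility, and $-W=\int{\cal E}$ with
\[
{\cal E}=\mu|(\partial_1-ic\Pi)\Phi|^2+\mu|\partial_2\Phi|^2+|\Phi|^2-\ln\det(1+\Phi^*S_0\Phi).
\]
Outside $U$ we have ${\cal E}\ge0$.

We first choose a basis on the doubled disc $2U$. For real $a$ put $P=\Pi-a$ and $M=1+tP^2$. Let $\sigma_1>\sigma_2$ be the eigenvalues of $M^{-1}S_0$. Take real eigenvectors $u,v$ with $u^TMu=v^TMv=1$ and $u^TMv=0$, and with $u$ positive. We fix $a=a(k)$ by the condition
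\begin{equation}\label{centre}
u^TPu=0 .
\end{equation}
At $t=0$ this reads $a_0-a=0$. For small $t$, the implicit function theorem gives a solution that is smooth in $(t,k)$ and even in $k$. Since $M\ge1$, we have $\sigma_i\le s_i$ and $|u|\le1$.

Set $\omega(x)=x-\ln(1+\sigma_1x)$. Its minimum over $x\ge0$ lies at $r=(1-1/\sigma_1)_+$. The functions $a$ and $r$ have the stated bounds, and we define $W^0=-\int_U\omega(r)$.

Write $\Phi=u\psi+v\chi$ with row vectors $\psi,\chi\in\CC^n$. Since $\partial_1-ic\Pi=D_1-icP$,
\begin{equation}\label{density}
{\cal E}=\mu|D\Phi|^2+2\mu cJ+|\psi|^2+|\chi|^2-\ln\det\big(1+\sigma_1\psi^*\psi+\sigma_2\chi^*\chi\big),
\end{equation}
where $J=\im\langle D_1\Phi,P\Phi\rangle$. By Eq.~(\ref{centre}), $\langle D_1(u\psi),Pu\psi\rangle=(\partial_1u)^TPu\,|\psi|^2$, which is real. Hence
\begin{equation}\label{J}
J=\im\langle D_1\Phi,Pv\chi\rangle+\im\langle D_1(v\chi),Pu\psi\rangle .
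\end{equation}

(a) Let $\Phi$ attain $W_n$, so that $|\Phi|^2\le2$. Since $\psi=u^TM\Phi$, we have $|\psi|\le C$ and
\begin{equation}\label{Dpsi}
|D\psi|\le(1+Ct)|D\Phi|+C .
\end{equation}
By Eq.~(\ref{subadd}), the last three terms of Eq.~(\ref{density}) are at least
\[
\omega(|\psi|^2)+(1-\sigma_2)|\chi|^2\ \ge\ \omega(r)+\kappa(|\psi|^2-r)^2+\kappa|\chi|^2 .
\]
Here we used (A2), and the bound $\omega''\ge\kappa$ on bounded intervals.

Let $0\le\zeta\le1$ be a fixed smooth cutoff, supported in $2U$ and equal to one on $U$. Then $-W_n\ge\int\zeta^2{\cal E}$. Integrate the second term of Eq.~(\ref{J}) by parts, and use Eq.~(\ref{Dpsi}) and $\mu^2c^2=\mu t$. This gives
\[
2\mu c\,\Big|\int\zeta^2J\Big|\le C\mu c\int\zeta|\chi|\big(\zeta|D\Phi|+1\big)\le\kappa\int\zeta^2|\chi|^2+C\mu t\int_{2U}\big(\zeta^2|D\Phi|^2+1\big),
\]
where $\kappa$ may be taken to be the constant of the preceding display. Therefore
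\[
W^0-W_n\ge\int_U\Big[(1-Ct)\mu|D\Phi|^2+\kappa(|\psi|^2-r)^2\Big]-C\mu .
\]
Equation~(\ref{Dpsi}) implies $|D\Phi|^2\ge(1-Ct-c^{-1/2})|D\psi|^2-C\sqrt c$, and Eq.~(\ref{redlower}) follows.

(b) Take $\Phi=u\sqrt{\tilde r}\,w$ with $\tilde r=r^2/(r+1/L)$, extended by zero outside $U$. Then $\chi=0$, so $J=0$. As $\re\langle w,Dw\rangle=0$,
\[
{\cal E}=\omega(\tilde r)+\mu|u|^2\tilde r\,|Dw|^2+\mu\big|\nabla(u\sqrt{\tilde r})\big|^2 .
\]
We have $0\le r-\tilde r\le1/L$, and $\omega'(r)=0$ where $r>0$. So $\omega(\tilde r)\le\omega(r)+C\mu$. By (A2), the set $\{0<r<x\}$ has area at most $Cx$, uniformly for small $t$. Thus
\[
\int\big|\nabla(u\sqrt{\tilde r})\big|^2\le C\int_{r>0}\frac1{r+1/L}\le C\ln L .\qedhere
\]
\end{proof}

\subsection{The Uniform Field}\label{uniform}

The operator $D$ describes a magnetic field of strength $c\,|\partial_2a|$. For large $c$ this field is nearly uniform over many magnetic lengths. As in the Ginzburg--Landau theory of bulk superconductivity~\cite{SS}, we introduce a problem on a large square. All constants in this subsection are absolute.

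Let $D^0=(\partial_1-ik_2,\ \partial_2)$, and let $Q_T$ be a square of side $T$ with edges parallel to the axes. Its position is immaterial, since a translation changes $D^0$ only by a gauge transformation. Define
\begin{equation}\label{g}
g_n(T,\Lambda)=\min_{\phi\in H^1(Q_T;\CC^n)}\ \frac1{T^2}\int_{Q_T}\Big[|D^0\phi|^2+\Lambda(|\phi|^2-1)^2\Big].
\end{equation}
For $\Lambda=\infty$ the minimum is over unit fields. By Rellich's theorem and lower semicontinuity, the minima exist and $g_n(T,\Lambda)$ increases to $g_n(T,\infty)$ as $\Lambda\to\infty$. Packing a large square with smaller ones gives $g_n(T,\Lambda)\ge(1-T_0/T)^2g_n(T_0,\Lambda)$ for $T\ge T_0$. The following joint limit therefore exists, and it defines $\gamma_n$:
\begin{equation}\label{gamma}
1+\gamma_n=\lim_{T,\Lambda\to\infty}g_n(T,\Lambda)=\lim_{T\to\infty}g_n(T,\infty)=\sup_Tg_n(T,\infty).
\end{equation}

Put $\bar D=D^0_1-iD^0_2$ and $j=\im\langle\phi,D^0\phi\rangle$. The commutator $[D^0_1,D^0_2]=i$ gives the standard identity
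\begin{equation}\label{Landau}
|D^0\phi|^2=|\bar D\phi|^2+|\phi|^2-\curl j ,
\end{equation}
which holds in the sense of distributions for $\phi\in H^1$. The term $1$ in Eq.~(\ref{gamma}) is thus the energy of the lowest Landau level, where $\bar D\phi=0$. The next lemma shows that a field with $n$ components cannot lie in this level and also have constant modulus.

\begin{lemma}\label{rigidity}
On a disc of radius $\sqrt{2n}$, every $\CC^n$-valued $\phi\in H^1$ satisfies
\[
\int\Big[|\bar D\phi|^2+(|\phi|^2-1)^2\Big]\ge e^{-Cn}.
\]
\end{lemma}

\begin{proof}
Center the disc at the origin. Call the integral $\delta^2$, and suppose that $\delta\le1$. Write
\[
\phi=e^{ik_1k_2/2-|k|^2/4}f(z),\qquad z=(k_1-ik_2)/\sqrt{2n}.
\]
The prefactor is annihilated by $\bar D$, and $|\phi|^2=e^{-n|z|^2}|f|^2$. So on the unit disc
\[
\|\partial_{\bar z}f\|_2+\big\||f|^2-e^{n|z|^2}\big\|_2\le e^{Cn}\delta,\qquad\|f\|_4\le e^{Cn}.
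\]
Subtract from $f$ the Cauchy transform of $\partial_{\bar z}f$. What remains is a holomorphic function $h=\sum_{p\ge0}h_pz^p$, with $h_p\in\CC^n$. Since $1/z$ is locally in $L^{4/3}$, Young's inequality gives $\|f-h\|_4\le e^{Cn}\delta$. Hence the function $\Delta=|h|^2-e^{n|z|^2}$ has $\|\Delta\|_2\le e^{Cn}\delta$.

On $|z|\le3/4$, the Cauchy estimates bound $h$, $\Delta$ and $\nabla\Delta$ by some $A=e^{Cn}$. If $|\Delta|=x$ at a point with $|z|\le1/2$, then $|\Delta|\ge x/2$ on a disc of radius $x/4A$ about that point. Comparison with $\|\Delta\|_2$ gives $|\Delta|\le e^{Cn}\delta^{1/2}$ on $|z|\le1/2$.

For each angle $\vartheta$, consider the holomorphic function of $s$
\[
\big\langle h(\bar se^{i\vartheta}),h(se^{i\vartheta})\big\rangle-e^{ns^2}=\sum_{p,q}\Delta_{pq}\,s^{p+q}e^{i(q-p)\vartheta},\qquad
\Delta_{pq}=\langle h_p,h_q\rangle-\frac{n^p}{p!}\,{\bf 1}_{p=q}.
\]
It is bounded by $e^{Cn}$ for $|s|\le3/4$. For real $s$ it equals $\Delta(se^{i\vartheta})$, so it is bounded by $e^{Cn}\delta^{1/2}$ on $[-1/2,1/2]$. Apply the two-constants theorem~\cite{Ransford} in the disc of radius $3/4$ slit along this segment. The harmonic measure of the slit is bounded below on $|s|\le1/2$. So the function is bounded there by $e^{Cn}\delta^\beta$, with an absolute $\beta>0$. Cauchy's formula in $s$ and a Fourier integral in $\vartheta$ now give
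\[
|\Delta_{pq}|\le2^{p+q}e^{Cn}\delta^\beta .
\]

The $n+1$ vectors $h_0,\dots,h_n\in\CC^n$ are linearly dependent. Choose a unit vector $x\in\CC^{n+1}$ with $\sum x_ph_p=0$. Since $n^p/p!\ge1$ for $p\le n$,
\[
1\le\Big|\sum_{p,q\le n}\bar x_p\Delta_{pq}x_q\Big|\le(n+1)\,4^ne^{Cn}\delta^\beta .\qedhere
\]
\end{proof}

\begin{lemma}\label{constants}
There is an absolute constant $K$ such that, for all $n\ge1$ and $T,\Lambda\ge2$,
\begin{equation}\label{glower}
g_n(T,\Lambda)\ge1+e^{-Kn}-K\big(T^{-1/2}+\Lambda^{-1}\big).
\end{equation}
Moreover $\gamma_1=\infty$, and $e^{-Kn}\le\gamma_n\le Kne^{-\pi n}$ for $n\ge2$.
\end{lemma}

\begin{proof}
Let $\phi$ attain the minimum in Eq.~(\ref{g}). We may suppose that $g_n\le2$. Then $\int|\phi|^2\le2T^2$ and $\int|j|\le2T^2$. Multiply Eq.~(\ref{Landau}) by $\zeta=\min\{1,T^{-1/2}{\rm dist}(\cdot,\partial Q_T)\}$ and integrate. Using $|\phi|^2+\frac\Lambda2(|\phi|^2-1)^2\ge1-\frac1{2\Lambda}$, we obtain
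\[
T^2g_n\ge\Big(1-\frac1{2\Lambda}\Big)T^2-CT^{3/2}+\int_{\zeta=1}\Big[|\bar D\phi|^2+(|\phi|^2-1)^2\Big].
\]
If $T\ge16\sqrt n$, the set $\{\zeta=1\}$ contains at least $\kappa T^2/n$ disjoint discs of radius $\sqrt{2n}$. Lemma~\ref{rigidity} then gives Eq.~(\ref{glower}). If $T<16\sqrt n$, the term $e^{-Kn}$ is absorbed by $KT^{-1/2}$. The lower bound on $\gamma_n$ follows from Eq.~(\ref{gamma}).

A unit field with $n=1$ has $D^0\phi=ij\phi$, so Eq.~(\ref{Landau}) becomes $\curl j=1$. Testing against ${\rm dist}(\cdot,\partial Q_T)$ gives $T^3/6\le T\|j\|_2$. Hence $g_1(T,\infty)\ge T^2/36$, and $\gamma_1=\infty$.

For $n\ge2$ put $\tau=\sqrt{2\pi/n}$. Following Ref.~\cite{KDM}, let $y$ have as components the theta functions
\[
y_\nu(k)=\sum_{p\equiv\nu\ ({\rm mod}\ n)}e^{ip\tau k_1-(k_2-p\tau)^2/2},\qquad\nu=1,\dots,n .
\]
Then $\bar Dy=0$, and $D^0y$ is bounded. Poisson summation gives
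\[
|y|^2=\sqrt{n/2}\sum_{p,q\in\mathbb Z}(-1)^{npq}\,e^{-\pi n(p^2+q^2)/2}\,e^{i\sqrt{2\pi n}\,(pk_1+qk_2)} .
\]
For $n\ge2$, the terms of this sum with $(p,q)\ne0$ have total modulus less than $1/5$. So $w=y/|y|$ is a unit field with bounded current $j$, and
\[
|\bar Dw|^2=\big|\nabla\ln|y|\big|^2\le Kne^{-\pi n}.
\]
Integrate Eq.~(\ref{Landau}) over $Q_T$, divide by $T^2$, and let $T\to\infty$. The boundary term disappears, which gives the upper bound.
\end{proof}

\subsection{Results}\label{results}

To return to the varying field, we must join solutions on neighboring squares without adding components. We do this by a random projection onto the sphere, a gauge covariant version of the device of Hardt, Kinderlehrer and Lin~\cite{HKL}. Let $U_+$ be the part of $U$ with $k_2>0$.

\begin{lemma}\label{patch}
Let $n\ge2$, and let $\xi:U_+\to[0,1]$ be Lipschitz with $|\nabla\xi|\le\sqrt c$. Let $w_0$ be a unit field on $\{\xi>0\}$. Then there is a unit field $w$ on $U_+$ that equals $w_0$ on $\{\xi=1\}$ and satisfies
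\[
\int_{\xi<1}|Dw|^2\le C\int_{0<\xi<1}|Dw_0|^2+Cc\,{\rm area}\{\xi<1\}.
\]
\end{lemma}

\begin{proof}
Take smooth real functions $\theta_l$ with $\sum\theta_l^2=1$ on $U_+$ and $|\nabla\theta_l|\le C\sqrt c$. Choose their supports to have bounded overlap, and to lie within $Cc^{-1/2}$ of points $p_l\in U_+$. Let $Z_l$ be independent standard Gaussian vectors in a fixed subspace $\CC^2\subset\CC^n$. Put
\[
Z(k)=\sum_l\theta_l(k)\,e^{ica(p_l)k_1}Z_l,\qquad y=\xi w_0+(1-\xi)Z .
\]
At each point $Z(k)$ is a standard Gaussian vector in $\CC^2$. Since $c|a-a(p_l)|\le C\sqrt c$ on the support of $\theta_l$,
\[
\big(\mathbb E|Dy|^6\big)^{1/3}\le C\big(\xi^2|Dw_0|^2+c\big).
\]

We claim that $\mathbb P(|y|<x)\le Cx^4$ for $x<1/4$. This event confines $(1-\xi)Z$ to a ball of radius $x$ in $\CC^2$. If $\xi\le1/2$, the density of $(1-\xi)Z$ is bounded. If $\xi>1/2$, the event also forces $|(1-\xi)Z|>1/4$, and in that region the density is bounded uniformly in $\xi$. This proves the claim, and hence $\mathbb E|y|^{-3}\le C$.

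H\"older's inequality now gives $\mathbb E\big(|Dy|^2/|y|^2\big)\le C(\xi^2|Dw_0|^2+c)$. Choose a realization for which $y\ne0$ almost everywhere, and for which the integral of $|Dy|^2/|y|^2$ over $\{\xi<1\}$ does not exceed its mean. Set $w=y/|y|$. Approximation by $y/(|y|^2+\delta)^{1/2}$ shows that $w\in H^1$ and $|Dw|\le|Dy|/|y|$.
\end{proof}

\begin{theorem}\label{main}
Let $S$ be given by Eq.~(\ref{S}), with a fixed $S_0$ that satisfies (A1)--(A3). Let $\lambda=1$, $\mu=L^{-2}$ with $L\ge e$, and $\epsilon=c/L+(\ln L)/c$. Then for every fixed $n\ge1$
\begin{equation}\label{law}
\lim_{\epsilon\to0}\ \frac{L^2}{c}\,\big(W_\infty-W_n\big)=\gamma_n\,{\cal B}.
\end{equation}
The constants $\gamma_n$, defined by Eq.~(\ref{gamma}), do not depend on the signal. They satisfy $\gamma_1=\infty$ and $e^{-Kn}\le\gamma_n\le Kne^{-\pi n}$ for $n\ge2$. Moreover, for all sufficiently small $\epsilon$,
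\begin{equation}\label{number}
n_*\ge\kappa\ln(1/\epsilon).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Freezing the field.} Put $b=\partial_2a$. Let $Q\subset U$ be a square of side $\ell=c^{-1/3}$ and center $p$, and write $r_Q=r(p)$ and $b_Q=b(p)$. On $Q$,
\[
a(k)=a(p)+\partial_1a(p)(k_1-p_1)+b_Q(k_2-p_2)+O(\ell^2).
\]
The first two terms depend only on $k_1$, so a gauge transformation removes them. In the new gauge, $D$ differs from $D^Q=(\partial_1-icb_Q(k_2-p_2),\ \partial_2)$ by a multiplier of size $O(c^{1/3})$. Thus for $|\psi|\le C$,
\begin{equation}\label{freeze}
\big||D\psi|^2-|D^Q\psi|^2\big|\le c^{-1/6}|D^Q\psi|^2+Cc^{5/6}.
\end{equation}
If $b_Q\ne0$, rescale lengths by $(c|b_Q|)^{1/2}$, and take complex conjugates if $b_Q<0$. This turns $D^Q$ into $D^0$, and $Q$ into a square of side $T_Q=c^{1/6}|b_Q|^{1/2}$.

\emph{Lower bound on $W^0-W_n$.} From a grid of side $\ell$, keep the squares in $U$ with $r_Q\ge c^{-1/12}$ and $|b_Q|\ge c^{-1/12}$. The functions $r$ and $b$ are uniformly Lipschitz, and $r$ vanishes near $\partial U$. So the squares that we keep satisfy
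\[
\sum_Qr_Q|b_Q|\ell^2\ge{\cal B}-C\epsilon^{1/12}.
\]
Take $\psi$ from Lemma~\ref{reduction}(a). For small $\epsilon$, the constant $\kappa$ in Eq.~(\ref{redlower}) exceeds $2\mu c^{4/3}=2tc^{-2/3}$. On $Q$ we have $2(|\psi|^2-r)^2\ge(|\psi|^2-r_Q)^2-C\ell^2$. Apply Eq.~(\ref{freeze}), and insert $\phi=\psi/\sqrt{r_Q}$ into Eq.~(\ref{g}). The result is
\[
\int_Q\Big[|D\psi|^2+2c^{4/3}(|\psi|^2-r)^2\Big]\ge(1-c^{-1/6})\,c\,r_Q|b_Q|\ell^2\,g_n(T_Q,\Lambda_Q)-Cc^{5/6}\ell^2 ,
\]
with $\Lambda_Q=c^{1/3}r_Q/|b_Q|$. Summing over the squares, we find for all $n\ge1$
\begin{equation}\label{lower}
\frac{W^0-W_n}{\mu c}\ge(1-C\epsilon^{1/12})\,{\cal B}\,\min_Qg_n(T_Q,\Lambda_Q)-C\epsilon^{1/12}.
\end{equation}
Here $T_Q\ge c^{1/8}$ and $\Lambda_Q\ge\kappa c^{1/4}$. For fixed $n$, the minimum therefore tends to $1+\gamma_n$. Equation~(\ref{glower}) also gives, uniformly in $n$,
\begin{equation}\label{lowerq}
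\frac{W^0-W_n}{\mu c}\ge{\cal B}\,(1+e^{-Kn})-C\epsilon^{1/16}.
\end{equation}

\emph{Upper bound on $W^0-W_n$, for $n\ge2$.} Lay a grid of side $\ell$ on the half plane $k_2\ge2c^{-1/2}$, and keep all squares contained in $U_+$. On each of them, let $w_0$ be the minimizer for $g_n(T_Q,\infty)$, transported back to $Q$. If $b_Q=0$, use a field that is constant in the new gauge. Equations~(\ref{gamma}) and~(\ref{freeze}) give
\begin{equation}\label{cell}
\int_Q|Dw_0|^2\le\big[(1+\gamma_n)\,c|b_Q|+Cc^{5/6}\big]\ell^2 .
\end{equation}
The constant is independent of $n$, because $\gamma_n\le\gamma_2<\infty$.

Divide the outer part of $Q$ into $\lfloor c^{1/12}\rfloor$ concentric frames of width $c^{-1/2}$. Together they fill a fraction $O(c^{-1/12})$ of $Q$. One of them carries at most a fraction $2c^{-1/12}$ of the integral in Eq.~(\ref{cell}). Let $\xi$ equal one in the region enclosed by this frame, and fall linearly to zero across the frame.

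On the strip $0\le k_2\le2c^{-1/2}$, take
\[
w_0=\exp\Big(ic\int_0^{k_1}a(x,0)\,dx\Big)\,(1,0,\dots,0).
\]
There $|Dw_0|^2\le Cc$, so the strip has energy $O(c^{1/2})$. Let $\xi$ equal one on its lower half, and fall linearly to zero across its upper half. Set $\xi=0$ in the rest of $U_+$.

The set $\{\xi<1\}$ has area $O(c^{-1/12})$. Lemma~\ref{patch} thus supplies a unit field $w$ with $\int_{\xi<1}|Dw|^2\le Cc^{11/12}$. Since $a$ is even, $w(-k_1,0)=\overline{w(k_1,0)}$. The rule $w(-k)=\overline{w(k)}$ therefore extends $w$ to an admissible unit field on $U$, for which $|Dw|$ is even. Insert this field in Lemma~\ref{reduction}(b), and sum Eq.~(\ref{cell}) with the weights $r_Q+O(\ell)$. Uniformly in $n\ge2$,
\begin{equation}\label{upper}
\frac{W^0-W_n}{\mu c}\le{\cal B}\,(1+\gamma_n)+C\epsilon^{1/12}.
\end{equation}

\emph{Conclusion.} Let $n\to\infty$ in Eqs.~(\ref{lowerq}) and~(\ref{upper}). Since $\gamma_n\to0$,
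\begin{equation}\label{infty}
\frac{W^0-W_\infty}{\mu c}={\cal B}+O(\epsilon^{1/16}).
\end{equation}
Subtracting this from Eqs.~(\ref{lower}) and~(\ref{upper}) proves Eq.~(\ref{law}). For $n=1$ the lower bound suffices. Subtracting it from Eq.~(\ref{lowerq}) gives
\[
\frac{W_\infty-W_n}{\mu c}\ge{\cal B}\,e^{-Kn}-C\epsilon^{1/16}
\]
for every $n\ge1$. For small $\epsilon$, the right side is positive whenever $n\le\ln(1/\epsilon)/(17K)$. This proves Eq.~(\ref{number}).
\end{proof}

As an illustration, let one source be seen and heard through Gaussian blurs of different widths:
\begin{equation}\label{example}
S_{\rm V}=\alpha_{\rm V}^2,\qquad S_{\rm A}=\alpha_{\rm A}^2,\qquad{\cal R}=\alpha_{\rm V}\alpha_{\rm A},\qquad\alpha_i=A_i\,e^{-l_i^2k^2}.
\end{equation}
Take $0<l_{\rm V}<l_{\rm A}$, $A_{\rm V}>1$ and $A_{\rm A}>0$. Then $s_2=0$. Both $s_1=\alpha_{\rm V}^2+\alpha_{\rm A}^2$ and $a_0=\alpha_{\rm A}^2/s_1$ have negative radial derivatives for $k\ne0$, so (A1)--(A3) hold. Without prisms, Theorem~\ref{count}(d) shows that one map suffices for every $L$. With prisms and $L=c^2$, the same signal requires at least $\kappa\ln c$ maps for large $c$. This remains true however small the fixed auditory amplitude $A_{\rm A}$ is.

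\section{Discussions}\label{discussions}

Equations~(\ref{law}) and~(\ref{number}) show that a wiring cost can by itself make many maps optimal, with linear neurons and static Gaussian signals. Several features of this conclusion deserve comment.
\begin{itemize}
\item Under (A2), a count of principal components would predict one map. The others carry the same component, and serve to shorten the connections. By Theorem~\ref{count}, having more maps than senses requires two dimensions, at least two senses, and anisotropic correlations. The prisms supply the anisotropy.
\item The maps need not occupy distinct areas. By Proposition~\ref{networks}, finely interleaved cell types in one sheet come arbitrarily close to the same performance. Whenever $n_*\ge2$, some such sheet beats every network in which all neurons have the same receptive field.
\item The effect disappears if the information is linearized. With the total filter norm fixed, the objective is then a sum of identical quadratic forms, and one ground state is always optimal. Theorem~\ref{main} nevertheless applies to any fixed signal that satisfies (A1)--(A3), even if $s_1$ barely exceeds threshold.
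\item The returns diminish quickly. Since $\gamma_1=\infty$ and $\gamma_2<\infty$, the ratio $(W_2-W_1)/(W_\infty-W_1)$ tends to one as $\epsilon\to0$. Later maps gain amounts of order at most $c/L^2$, which is small compared with $W_\infty$. A fixed overhead for each map would limit their number.
\end{itemize}

The regime $\ln L\ll c\ll L$ is asymptotic, and we do not claim that the owl lies within it. For measured spectra and costs, Theorem~\ref{criterion}(b) provides an exact test of whether another map is useful. The mechanism also suggests an experiment. After rearing with prisms, neighboring tectal neurons may differ in their spatial frequency tuning, with the positions of their receptive fields depending on the relative weights of the two senses. Averaging over neurons would conceal such differences.

Some mathematical questions remain. We have not found the exact values of $\gamma_n$ or their exact rate of decay. Nor do we know whether the logarithm in Eq.~(\ref{number}) gives the true growth of $n_*$. For signals that depend on time, the delay of sound relative to light is a second kind of displacement. It would be interesting to learn whether causal filters divide into many types for the same reason.

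\begin{thebibliography}{99}
\bibitem{Knudsen} E.~I. Knudsen, Instructed learning in the auditory localization pathway of the barn owl, Nature {\bf 417}, 322 (2002).
\bibitem{Linsker} R. Linsker, Self-organization in a perceptual network, Computer {\bf 21}(3), 105 (1988).
\bibitem{AR} J.~J. Atick and A.~N. Redlich, Towards a theory of early visual processing, Neural Comput. {\bf 2}, 308 (1990).
\bibitem{BRZ} W. Bialek, D.~L. Ruderman, and A. Zee, Optimal sampling of natural images: a design principle for the visual system?, Adv. Neural Inf. Process. Syst. {\bf 3}, 363 (1991).
\bibitem{KZ} M. Kardar and A. Zee, Information optimization in coupled audio--visual cortical maps, Proc. Natl. Acad. Sci. USA {\bf 99}, 15894 (2002); arXiv:physics/0208029.
\bibitem{Atwal} G.~S. Atwal, Dynamic plasticity in coupled avian midbrain maps, Phys. Rev. E {\bf 70}, 061904 (2004).
\bibitem{ALR} J.~J. Atick, Z. Li, and A.~N. Redlich, Understanding retinal color coding from first principles, Neural Comput. {\bf 4}, 559 (1992).
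\bibitem{LA} Z. Li and J.~J. Atick, Efficient stereo coding in the multiscale representation, Network {\bf 5}, 157 (1994).
\bibitem{Doi} E. Doi and M.~S. Lewicki, A simple model of optimal population coding for sensory systems, PLoS Comput. Biol. {\bf 10}, e1003761 (2014).
\bibitem{Gjorgjieva} J. Gjorgjieva, H. Sompolinsky, and M. Meister, Benefits of pathway splitting in sensory coding, J. Neurosci. {\bf 34}, 12127 (2014).
\bibitem{Ocko} S. Ocko, J. Lindsey, S. Ganguli, and S. Deny, The emergence of multiple retinal cell types through efficient coding of natural movies, Adv. Neural Inf. Process. Syst. {\bf 31} (2018).
\bibitem{Jun} N.~Y. Jun, G.~D. Field, and J.~M. Pearson, Efficient coding, channel capacity, and the emergence of retinal mosaics, Adv. Neural Inf. Process. Syst. {\bf 35} (2022).
\bibitem{Yu} W. Yu, W. Rhee, S. Boyd, and J.~M. Cioffi, Iterative water-filling for Gaussian vector multiple-access channels, IEEE Trans. Inf. Theory {\bf 50}, 145 (2004).
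\bibitem{BM} S. Burer and R.~D.~C. Monteiro, A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization, Math. Program. {\bf 95}, 329 (2003).
\bibitem{Dorrell} W. Dorrell, P.~E. Latham, and J. Whittington, Convex efficient coding, arXiv:2601.10482 (2026).
\bibitem{MV} N. Marzari and D. Vanderbilt, Maximally localized generalized Wannier functions for composite energy bands, Phys. Rev. B {\bf 56}, 12847 (1997).
\bibitem{Calabi} E. Calabi, Isometric imbedding of complex manifolds, Ann. Math. {\bf 58}, 1 (1953).
\bibitem{MO} B. Mera and T. Ozawa, Engineering geometrically flat Chern bands with Fubini--Study K\"ahler structure, Phys. Rev. B {\bf 104}, 115160 (2021); arXiv:2107.09039.
\bibitem{Varjas} D. Varjas, A. Abouelkomsan, K. Yang, and E.~J. Bergholtz, Topological lattice models with constant Berry curvature, SciPost Phys. {\bf 12}, 118 (2022).
\bibitem{KDM} D.~L. Kovrizhin, B. Dou\c{c}ot, and R. Moessner, Multicomponent Skyrmion lattices and their excitations, Phys. Rev. Lett. {\bf 110}, 186802 (2013); arXiv:1207.4021.
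\bibitem{RS} M. Reed and B. Simon, {\it Methods of Modern Mathematical Physics IV: Analysis of Operators} (Academic Press, 1978).
\bibitem{SS} E. Sandier and S. Serfaty, The decrease of bulk-superconductivity close to the second critical field in the Ginzburg--Landau model, SIAM J. Math. Anal. {\bf 34}, 939 (2003).
\bibitem{Ransford} T. Ransford, {\it Potential Theory in the Complex Plane} (Cambridge University Press, 1995), Sec.~4.3.
\bibitem{HKL} R. Hardt, D. Kinderlehrer, and F.-H. Lin, Stable defects of minimizers of constrained variational principles, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire {\bf 5}, 297 (1988).
\end{thebibliography}
\end{document}
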